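# Temporal horizons in forecasting: the optimal training horizon and the price of going further

Claude

*Autonomous unpublished manuscript*

## Abstract

Autoregressive models of chaotic systems are often fitted on one step and then fine-tuned on longer rollouts. How long should the rollouts be, and how much can they gain? We answer both questions in the worst case over smooth models. Let $\epsilon$ be the one-step error, $\lambda$ the growth rate of perturbations, and $T_\epsilon=\lambda^{-1}\log(1/\epsilon)$. For training horizons up to about $T_\epsilon$, every stationary point of the rollout loss within $\epsilon$ of the pre-trained parameters is nearly optimal in that region. If the region contains an accurate long-range model, gradient descent extends the forecast range from $T_\epsilon$ to $2T_\epsilon$. Shorter training can fall short of this, and going further with the same architecture is NP-hard. For unrestricted forecasters we determine the whole trade-off: with $p$ parameters, lead times between $kT_\epsilon$ and $(k+1)T_\epsilon$, for $k\ge2$, have statistical query complexity $p^{\Theta(2^k)}$.

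## 1 Introduction

An autoregressive model forecasts by iterating a learned map. In a chaotic system, a one-step error $\epsilon$ can grow like $\epsilon e^{\lambda t}$. It then ruins the forecast at the *predictability time*
$$T_\epsilon=\lambda^{-1}\log(1/\epsilon).$$
Models with the same one-step error can nevertheless have very different ranges, because errors in some directions are never amplified. Fine-tuning on rollouts, as in Lam et al. (2023), searches for a model whose errors are of this harmless kind.

Vilimelis Aceituno et al. (2025) asked which training horizon makes this search work best. Their scaling laws and experiments describe a trade-off: long horizons give better minima and rougher loss landscapes. They also observed that the best horizon increases with the compute budget. Their analysis does not locate the optimum. It also leaves open whether a better optimizer, loss or architecture would remove the trade-off.

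We settle both points in the worst case. Suppose that some model within $\epsilon$ of the pre-trained one follows the system with error at most $\epsilon$. Up to lower-order terms in the horizons, our contributions are:

- **An optimal training horizon.** Gradient descent with horizon $T\le T_\epsilon$ finds, in polynomial time, a model that forecasts until $T+T_\epsilon$. This range is sharp.
- **A barrier for every optimizer.** Beyond $T_\epsilon$ the rollout loss is NP-hard to approximate. Finding parameters that forecast beyond $2T_\epsilon$ is also NP-hard.
- **A law relating range to compute.** If the architecture may change, a statistical query budget $B$ buys the forecast range
$$T_\epsilon\big(\log_2\log_pB+O(1)\big).$$
We give an explicit algorithm and an unconditional matching lower bound.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results with proof outlines, and Section 5 interprets them. Appendix A contains the complete proofs.

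## 2 Related works

The exponential growth of derivatives of rollout losses is well understood (Ribeiro et al., 2020; Mikhaeil et al., 2022; Vilimelis Aceituno et al., 2025). Remedies include gradually lengthening the window (Pires et al., 1996) and adapting it to local instability (Nayanananda and Xie, 2026). These works do not determine what an efficient learner can achieve. For linear systems, Hardt et al. (2018) prove convergence of gradient descent under stability conditions, and Somalwar et al. (2025) show that multi-step training can help under misspecification.

The closest computational result is due to Rohatgi et al. (2025). They prove that error amplification in misspecified next-token prediction is avoidable statistically but, under a cryptographic assumption, not efficiently. They also give an algorithm that trades compute for accuracy. Their setting is stochastic token sequences, and their computational upper and lower bounds do not match. Dogariu et al. (2025) give a cryptographic obstruction to forecasting a finite-state system. We know of no earlier sharp horizon threshold, or matching law for compute, for smooth chaotic dynamics.

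Several of our tools are classical. The landscape argument verifies a version of the tangential cone condition of Hanke et al. (1995), and uses it as Hardt et al. use weak quasi-convexity. The long-range learner combines polynomial lifting (Shalev-Shwartz et al., 2011), training on the learner's own rollouts (Venkatraman et al., 2015), and a perceptron with averaged updates (Blum et al., 1998). The query bound rests on the hardness of parities (Kearns, 1998; Blum et al., 2003). The main new ingredients are an expansion of rollouts that stays valid past $T_\epsilon$, and dynamical constructions showing that its degree is necessary.

## 3 Background and Notation

### 3.1 Dynamical systems and autoregressive models

The state space $\mathcal X$ is a product of $D$ lines and circles $\mathbb R/\mathbb Z$, with the flat Euclidean distance. The data are random windows $(x_0,\dots,x_H)$, typically pieces of an orbit of a map $\phi$. Their law may be a population law or an empirical one.

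A model is a smooth map $f:\mathcal X\times\mathbb R^p\to\mathcal X$. Its rollout is $y_0(\theta)=x_0$, $y_{t+1}(\theta)=f(y_t(\theta),\theta)$. We place the pre-trained parameters at $\theta=0$ and fine-tune in
$$\Theta=\{\theta:\|\theta\|\le\epsilon\}.$$
Here $\|\cdot\|$ is any norm with $|\theta|_\infty\le\|\theta\|\le|\theta|_1$. By Auerbach's lemma, every norm has this form in suitable coordinates. The set $\Theta$ plays the role of the $\epsilon$-bounded region of Vilimelis Aceituno et al.

### 3.2 Loss functions

The training loss at horizon $T\le H$ is
$$\mathcal L(\theta,T)=\mathbb E\,\frac1T\sum_{t=1}^T|y_t(\theta)-x_t|^2 .$$
A *forecaster* is any map $x_0\mapsto(z_1,\dots,z_H)$. Its error at lead time $t$ is
$$\mathrm{Err}_t=\big(\mathbb E\min\{1,|z_t-x_t|^2\}\big)^{1/2}.$$
We write $\mathrm{Err}_t(\theta)$ when $z_t=y_t(\theta)$.

### 3.3 Theoretical assumptions and model set-up

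Fix $\epsilon\in(0,1)$, $\lambda>0$, $M\ge2$ and an integer $r\ge2$. We assume the following for almost every window.

- **(A1) One-step accuracy.** $|f(x_t,0)-x_{t+1}|\le\epsilon$.
- **(A2) Growth.** The matrices $A_t=D_xf(x_t,0)$ satisfy $\|A_{t-1}\cdots A_s\|\le Me^{\lambda(t-s)}$ for $0\le s\le t\le H$.
- **(A3) Smoothness.** For $|x-x_t|\le1/M$ and $\theta\in\Theta$, the derivatives of $f$ of orders $1,\dots,r$ have multilinear norm at most $M$. An increment $(h,u)$ of $(x,\theta)$ has norm $|h|+\|u\|$.

We assume neither hyperbolicity nor linearity in $\theta$. Put $Q=MH$. In the regime of interest, $\lambda$ and $M$ are fixed and $H$ is a fixed multiple of $T_\epsilon$, so $Q=O(\log(1/\epsilon))$.

**Definition 3.1 (Trackable problem).** A problem is *trackable up to $T$* if some $\theta^*\in\Theta$ satisfies $|y_t(\theta^*)-x_t|\le\epsilon$ for all $t\le T$, almost surely. It is *trackable* if this holds for $T=H$.

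Trackability says that there is a good long-range model to be found. That model may still differ from the system at every step.

A learner may evaluate $f$ and its derivatives and project onto $\Theta$. A *statistical query learner with budget $B$* accesses the data by adaptively choosing at most $B$ functions $\psi$ of a window, with $|\psi|\le1$. For each it receives $\mathbb E\psi$ up to an arbitrary error of at most $1/B$. This covers descent with clipped, approximate population gradients, for any architecture and any loss on windows.

## 4 Temporal horizons and the cost of learning

Throughout, $c>0$ denotes an absolute constant.

### 4.1 The building block linking training loss and forecast error

**Proposition 4.1 (Error propagation).** Let $\theta\in\Theta$, $\delta\ge\epsilon$ and $s\le t\le H$. Suppose $|z_s-x_s|\le\delta$ and $z_{i+1}=f(z_i,\theta)$ for $i\ge s$. If $8Q^4\delta e^{\lambda(t-s)}\le1$, then
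$$|z_t-x_t|\le4Q^2\delta e^{\lambda(t-s)}.\tag{1}$$
In all cases, $\min\{1,|z_t-x_t|\}\le8Q^4\delta e^{\lambda(t-s)}$. Consequently, for $T\le t\le H$,
$$\mathrm{Err}_t(\theta)\le8Q^5\big(\sqrt{\mathcal L(\theta,T)}+\epsilon\big)e^{\lambda(t-T)}.\tag{2}$$

*Proof sketch.* Linearize along the data and control the quadratic term by induction. See A.1.

A loss of order $\epsilon^2$ at horizon $T$ thus gives a forecast range of about $T+T_\epsilon$. It remains to determine for which $T$ such a loss can be reached.

### 4.2 The loss landscape before the predictability time

Define
$$T_\star=\Big\lfloor\lambda^{-1}\log\frac1{100Q^4\epsilon}\Big\rfloor .$$
In the regime of interest, $T_\star=T_\epsilon-O(\log T_\epsilon)$. We call $\theta\in\Theta$ *stationary* if $\langle\nabla\mathcal L(\theta,T),\theta'-\theta\rangle\ge0$ for all $\theta'\in\Theta$. This includes all local minima on $\Theta$.

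**Theorem 4.2 (All stationary points are nearly optimal).** Let $1\le T\le\min\{T_\star,H\}$, so that $\gamma=10Q^4\epsilon e^{\lambda T}\le1/10$. Set
$$E_*=\min_{\theta\in\Theta}\sqrt{\mathcal L(\theta,T)},\qquad \bar E=\frac{(1+\gamma)E_*+2\gamma\epsilon}{1-\gamma}.$$
Every stationary point satisfies $\mathcal L(\theta,T)\le\bar E^2$.

Moreover, run $n$ steps of projected stochastic gradient descent from $0$, with step size $\epsilon^2/\sqrt n$ and independent windows. A uniformly chosen iterate $\hat\theta$ satisfies
$$\mathbb E\,\mathcal L(\hat\theta,T)\le\bar E^2+2p/\sqrt n .$$

*Proof sketch.* The difference between two rollouts agrees with its linearization up to a relative error $\gamma$ and an additive error $2\gamma\epsilon$. As long as the loss exceeds $\bar E^2$, the negative gradient therefore has a positive component towards a global minimizer. See A.2.

The theorem does not require trackability. With trackability, it shows that fine-tuning doubles the guaranteed range.

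**Corollary 4.3 (Gradient descent reaches $2T_\epsilon$).** Suppose $1\le T_\star\le H$ and the problem is trackable up to $T_\star$. Training at $T=T_\star$ for $n\ge4p^2/\epsilon^4$ steps gives
$$\mathbb E\,\mathrm{Err}_t(\hat\theta)\le2400\,Q^9\,\epsilon^2e^{\lambda(t+1)},\qquad T_\star\le t\le H.$$

*Proof.* Since $E_*\le\epsilon$, we have $\bar E\le1.5\epsilon$ and $\mathbb E\mathcal L(\hat\theta,T)\le4\epsilon^2$. Apply (2) with $e^{-\lambda T_\star}\le100Q^4\epsilon e^\lambda$. ∎

### 4.3 Optimality of the training horizon

Our lower bounds use smooth deterministic systems with an ergodic invariant measure of positive entropy. They have $\lambda=\log3$, satisfy (A3) for every $r$, and use models affine in $\theta$.

First, a shorter horizon loses range even if the loss is minimized exactly.

**Proposition 4.4 (Shorter horizons fall short).** For $\epsilon\le1/100$ and $1\le T\le H$, there is a trackable problem with $M=20$ and $p=1$ in which the unique minimizer of $\mathcal L(\cdot,T)$ on $\Theta$ has
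$$\mathrm{Err}_t\ge c\min\{1,\epsilon e^{\lambda(t-T)}\},\qquad 1\le t\le H.$$

*Proof sketch.* The minimizer removes a harmless error of size $\epsilon$ at the price of an unstable error of size $\epsilon e^{-\lambda T}$. See A.4.

Second, no efficient way of choosing $\theta$ improves on Corollary 4.3 by more than its logarithmic factors.

**Theorem 4.5 (Longer ranges are NP-hard).** Fix a rational $\epsilon\le1/100$ and $H\ge2$. Given explicit descriptions of $\phi$ and $f$ satisfying (A1)–(A3) with $M=20$, it is NP-hard to distinguish the following cases:

1. The problem is trackable.
2. Every $\theta\in\mathbb R^p$ satisfies $\mathrm{Err}_t(\theta)\ge c\min\{1,\epsilon^2e^{\lambda t}\}$ for all $2\le t\le H$.

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds, with probability at least $1/2$ on every trackable problem, parameters that beat this bound at some such $t$.

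*Proof sketch.* A stable error of size $\epsilon$ feeds quadratically into an unstable direction. Cancelling the resulting error of size $\epsilon^2$ requires solving quadratic equations in $\theta$, and these encode set splitting. See A.5.

At $T=\lceil T_\epsilon+\log_3T_\epsilon\rceil$, the minimal loss is at most $\epsilon^2$ in the first case and at least a constant times $\epsilon^2T_\epsilon$ in the second. Approximate minimization thus passes from polynomial time to NP-hard within $O(\log T_\epsilon)$ steps of $T_\epsilon$.

### 4.4 The price of longer forecasts

Theorem 4.5 concerns forecasts made by $f(\cdot,\theta)$. A larger forecaster can go further.

**Theorem 4.6 (Reaching $(k+1)T_\epsilon$).** Let $k\ge1$, $r\ge k+1$ and $\Gamma=200Q^2\le1/\epsilon$. Suppose the problem is trackable up to
$$T_k=\min\Big\{H,\Big\lfloor \frac k\lambda\log\frac1{\Gamma\epsilon}\Big\rfloor\Big\}.$$
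For every $\delta\in(0,1)$, a statistical query learner with budget $B=\big(2p/(\epsilon^k\delta)\big)^{O(2^k)}$ returns a forecaster with
$$\mathrm{Err}_t\le\delta+3\epsilon+24Q^4\epsilon(\Gamma\epsilon)^ke^{\lambda(t+1)},\qquad t\le H.$$
Given independent windows, it can be run with success probability $0.99$ in $\big(BH(D+p)^k\big)^{O(1)}$ arithmetic operations and derivative evaluations. The implied constants are absolute.

*Proof sketch.* A Taylor expansion of $y_t(\theta)$ around $\theta=0$ breaks down at $T_\epsilon$. We expand around the forecaster's own past predictions instead. The expansion is refined $k$ times, and each intermediate approximation is set to zero once its error bound exceeds $\epsilon$. The result is a polynomial of degree $2^{k-1}$ in $\theta^*$. A perceptron then learns weights to replace its unknown monomials. See A.6.

The doubly exponential cost is necessary. Recall that a *$q$-junta* is a Boolean function of $d$ bits that depends on only $q$ of them.

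**Theorem 4.7 (Matching lower bound).** Fix $k\ge2$, $\epsilon\le1/100$ and integers $t,H$ with $kT_\epsilon+2k^2\le t\le H$. For all large $p$ there is a family of trackable problems, with $D\le p$ and $M=M_k$ depending only on $k$, such that:

1. A statistical query learner that attains $\mathrm{Err}_t\le1/24$ with probability at least $1/2$ on every member needs budget $B\ge p^{2^k/12}$.
2. Any algorithm that attains $\mathrm{Err}_t\le\delta$ on the family, with training and prediction time $B$, yields a learner for $2^{k-1}$-juntas on $\lfloor p/2^{k-1}\rfloor$ uniformly random bits. That learner has error $O(\delta^2)$ and runs in time $\mathrm{poly}(B,p,1/\delta)$.

*Proof sketch.* The product of two errors of size $\epsilon$ has size $\epsilon^2$, and instability restores it to size $\epsilon$ in time $T_\epsilon$. An accurate model can therefore evaluate one layer of a circuit per predictability time, using only its own errors. With $k-1$ layers it tracks a system forced by a hidden junta of size $2^{k-1}$. See A.7.

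No algorithm is known that learns $q$-juntas in time $d^{o(q)}$. See Valiant (2015) for a $d^{0.6q}$ algorithm and Vardi (2026) for cryptographic evidence of hardness.

**Corollary 4.8 (The performance-learnability trade-off).** Fix $k\ge2$, $\lambda=\log3$, $M\ge M_k$, $r\ge k+1$ and $\tau\in(k,k+1)$. Fix $\epsilon$ small enough and let $H=\lfloor\tau T_\epsilon\rfloor$. For large $p$, the least budget that attains $\mathrm{Err}_H\le1/24$ on all trackable problems with $p$ parameters satisfies
$$p^{2^k/12}\le B\le p^{C2^k},$$
where $C$ is absolute.

*Proof.* For small $\epsilon$ we have $H\ge kT_\epsilon+2k^2$, so Theorem 4.7 applies. In Theorem 4.6 take $\delta=1/48$. The last error term is $\epsilon^{k+1-\tau}$ times a polylogarithmic factor, so it tends to zero with $\epsilon$. ∎

Solving for $\tau$ gives $\tau=\log_2\log_pB+O(1)$, the law stated in the introduction.

**Remark 4.9.** The obstruction is computational. Suppose $2\epsilon\le1/M$. By (A3), parameters within $\epsilon(2M)^{-H}$ of $\theta^*$ track the data to within $2\epsilon$. A net of $\Theta$ at this scale has at most $(3(2M)^H)^p$ points. By a union bound, exhaustive search over the net attains error $2\epsilon+\delta$ from only $O(\delta^{-2}pH\log M)$ windows.

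### 4.5 Limitations, generalizations and implications

Assumption (A2) holds on most windows for any $\lambda$ above the top Lyapunov exponent.

**Proposition 4.10 (Lyapunov exponents).** Let $\phi$ be $C^1$, with a compactly supported ergodic measure whose top exponent is below $\lambda$. Consider models indexed by $\epsilon\to0$ such that $D_xf(\cdot,0)\to D\phi$ uniformly on the support. If $H$ is a fixed multiple of $T_\epsilon$, then (A2) holds with $M=\epsilon^{-o(1)}$ outside a set of windows of probability $o(1)$.

The proof is in A.8. The exceptional windows can be detected and discarded during training, and they add $o(1)$ to the test error. Since $Q=\epsilon^{-o(1)}$, the horizons in our upper bounds change by $o(T_\epsilon)$.

Our results have four main limitations:

- They concern fine-tuning of smooth models, and say nothing about training from a random initialization.
- Ranges beyond $T_\epsilon$ rely on trackability, which noise of size $\epsilon$ in the initial state would generally destroy.
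- The hard systems are designed examples. They depend on $\epsilon$ and are driven by a Cantor set, and a given physical system may be easier.
- The bound in Theorem 4.7 is unconditional for statistical query learners. For other learners it depends on the hardness of juntas.

## 5 Practical insights

### 5.1 The temporal horizon as a hyperparameter

The results suggest training up to roughly the time at which the pre-trained model's errors saturate. This time is $\log(1/\epsilon)$ Lyapunov times, so it depends on the model's accuracy as well as on the system. It can be estimated before fine-tuning begins.

For a target lead time $t$ between $T_\epsilon$ and $2T_\epsilon$, a training horizon of about $t-T_\epsilon$ suffices. This is consistent with the observation of Vilimelis Aceituno et al. that the best training horizon need not equal the test horizon.

### 5.2 Horizons and compute

With a fixed architecture, no polynomial increase in compute guarantees a range beyond $2T_\epsilon$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. With a growing architecture the guaranteed range keeps increasing, but only as the double logarithm of the budget. Reducing $\epsilon$ lengthens all these ranges at once.

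## 6 Conclusion and outlook

In the worst case, the trade-off between performance and learnability belongs to the forecasting problem itself. The predictability time is both the longest horizon at which the rollout loss can always be approximately minimized efficiently and the shortest that gives the best guarantee for a fixed architecture. Beyond $2T_\epsilon$, the exponent of the cost doubles, up to an overall constant, with each further predictability time.

The construction behind Theorem 4.7 uses long transient growth in directions that are eventually stable. It would be useful to know how much the cost falls under uniform hyperbolicity with fixed constants, and what replaces our law for limit cycles.

## Appendix A. Proofs for propositions and theorems

Displacements between nearby states are lifted to $\mathbb R^D$. We repeatedly use the following fact.

**Lemma A.1.** If $\|\tilde A_i-A_i\|\le1/(2Q)$ for $s\le i<t$, then $\|\tilde A_{t-1}\cdots\tilde A_s\|\le2Me^{\lambda(t-s)}$.

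*Proof.* Expand the product. A term with $m$ factors $\tilde A_i-A_i$ contains at most $m+1$ runs of consecutive $A_i$. By (A2), its norm is at most $M^{m+1}(2Q)^{-m}e^{\lambda(t-s)}$. The sum of all terms is at most $Me^{\lambda(t-s)}(1+\frac1{2H})^H\le2Me^{\lambda(t-s)}$. ∎

### A.1 Error propagation (Proposition 4.1)

Let $\Delta_i=z_i-x_i$, and suppose inductively that (1) holds at all times $i\in[s,t)$. Then $|\Delta_i|\le1/(2Q^2)$, so (A3) applies and $|\Delta_i|^2\le2\delta e^{\lambda(i-s)}$. By (A1) and Taylor's theorem, $\Delta_{i+1}=A_i\Delta_i+R_i$, where
$$|R_i|\le\epsilon+M\epsilon+\tfrac M2|\Delta_i|^2\le3M\delta e^{\lambda(i-s)}.$$
Now (A2) gives $|\Delta_t|\le(M+3M^2H)\delta e^{\lambda(t-s)}$, which proves (1).

The bound on $\min\{1,|\Delta_t|\}$ follows from (1) when its hypothesis holds, and is trivial otherwise. For (2), take $s=T$ and $\delta=|y_T(\theta)-x_T|+\epsilon$, and use $\mathbb E|y_T(\theta)-x_T|^2\le T\mathcal L(\theta,T)$. ∎

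### A.2 The loss landscape (Theorem 4.2)

**Linearization.** Fix a window and $\theta,\theta'\in\Theta$. Put
$$\Delta_t=y_t(\theta)-y_t(\theta'),\qquad J_t=D_\theta y_t(\theta)\,(\theta-\theta').$$
For a sequence $u$, write $|u|_T^2=T^{-1}\sum_{t=1}^T|u_t|^2$.

By (1), both rollouts are within $4Q^2\epsilon e^{\lambda s}$ of $x_s$ for $s\le T$. Hence Lemma A.1 applies to $\tilde A_s=D_xf(y_s(\theta),\theta)$, and $|\Delta_s|+2\epsilon\le10Q^2\epsilon e^{\lambda s}$. Expanding $f$ at $(y_s(\theta),\theta)$ gives
$$J_{s+1}-\Delta_{s+1}=\tilde A_s(J_s-\Delta_s)+R_s,$$
with
$$|R_s|\le\tfrac M2(|\Delta_s|+2\epsilon)^2\le5MQ^2\epsilon e^{\lambda s}(|\Delta_s|+2\epsilon).$$
Since $J_0=\Delta_0=0$, for every $t\le T$ we obtain
$$|J_t-\Delta_t|\le10M^2Q^2\epsilon e^{\lambda T}\sum_{s<t}(|\Delta_s|+2\epsilon)\le\gamma\,(|\Delta|_T+2\epsilon).\tag{3}$$

**Stationary points.** Let $\theta'$ minimize the loss on $\Theta$, and put $E=\sqrt{\mathcal L(\theta,T)}$. Work in the Hilbert space with squared norm $\mathbb E|\cdot|_T^2$. The residuals $\rho=y(\theta)-x$ and $\rho'=y(\theta')-x$ have norms $E$ and $E_*$, and $\Delta=\rho-\rho'$. By (3),
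$$\begin{aligned}\langle\nabla\mathcal L(\theta,T),\theta-\theta'\rangle=2\langle\rho,J\rangle&\ge2E\big(E-E_*-\gamma(E+E_*+2\epsilon)\big)\\&=2(1-\gamma)E(E-\bar E)\\&\ge(1-\gamma)(E^2-\bar E^2).\end{aligned}\tag{4}$$
At a stationary point the left side is at most zero, so $E\le\bar E$.

**Gradient descent.** On each window, $|\rho|_T\le1/2$ and $|\Delta|_T\le1/40$. By (3), $|J|_T\le1$ for every $\theta'\in\Theta$. Take $\theta'$ to be $\pm\epsilon$ times a coordinate vector and subtract. This gives $|\partial_iy(\theta)|_T\le1/\epsilon$, so each stochastic gradient $g_j$ has Euclidean norm at most $\sqrt p/\epsilon$.

The minimizer $\theta'$ has Euclidean norm at most $\sqrt p\,\epsilon$. With step size $\eta$, Euclidean projection gives
$$|\theta_{j+1}-\theta'|^2\le|\theta_j-\theta'|^2-2\eta\langle g_j,\theta_j-\theta'\rangle+\eta^2|g_j|^2.$$
Summing with $\eta=\epsilon^2/\sqrt n$ yields $\sum_{j=1}^n\langle g_j,\theta_j-\theta'\rangle\le p\sqrt n$. Take expectations, apply (4) and divide by $(1-\gamma)n$. ∎

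### A.3 The systems used in the lower bounds

All three constructions have states $(\xi,w,v)$, with $\xi\in(\mathbb R/\mathbb Z)^d$, $w\in\mathbb R/\mathbb Z$, and $v$ in a Euclidean space. Both the system and the model map $\xi$ to $3\xi$.

Let $\xi_0=\sum_{t\ge0}3^{-t-1}b_t$, where the $b_t$ are independent and uniform on $\{0,1\}^d$. Each coordinate of $\xi_t$ lies in $I_0=[0,\frac16]$ or $I_1=[\frac13,\frac12]$, according to the corresponding bit of $b_t$.

Choose a smooth function on the circle that equals $i$ within distance $1/15$ of $I_i$. Applying it to each coordinate defines a smooth map $b=b(\xi)$ with $b(\xi_t)=b_t$. Functions of $b$ are extended multilinearly from $\{0,1\}^d$. They are constant within distance $1/20$ of each data point, so they contribute no derivatives to (A2) or (A3).

In the data, $v_t=0$, $w_0$ is uniform and independent of $\xi_0$, and $w_{t+1}=3w_t+\zeta(b_t)$ for some function $\zeta$. The variable $w_t+\sum_{j\ge0}3^{-j-1}\zeta(b_{t+j})$ is simply tripled at each step. The system is therefore isomorphic to a product of Bernoulli shifts, so it is ergodic with positive entropy.

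Write $|\cdot|_\circ$ for the distance to the nearest integer.

**Lemma A.2.** Let $\rho_0,\dots,\rho_n$ be independent copies of a real variable $\rho$ with $\Pr(\rho=0)\ge\frac12$ and $\Pr(\delta\le|\rho|\le\frac12)\ge\kappa$. Let $Y$ be independent of them, and put $Z=Y+\sum_{j=0}^n3^j\rho_j$. Then
$$\mathbb E|Z|_\circ^2\ge\kappa\nu^2/10,\qquad\text{where }\nu=\min\{1/6,\,3^n\delta\}.$$

*Proof.* Let $X=3^j\rho$, and let $X'$ be an independent copy. We have $1-\cos2\pi x\ge8|x|_\circ^2$. Restricting to the events $X=0$ and $X'=0$ gives $\mathbb E|X-X'|_\circ^2\ge\mathbb E|X|_\circ^2$. Thus
$$|\mathbb Ee^{2\pi iX}|^2=\mathbb E\cos2\pi(X-X')\le1-8\,\mathbb E|X|_\circ^2.$$

Suppose $\delta\le|\rho|\le\frac12$. Then either $3^n|\rho|\le\frac12$, or $3^j|\rho|\in(\frac16,\frac12]$ for some $j<n$. In both cases $\sum_j|3^j\rho|_\circ^2\ge\nu^2$. By independence, $|\mathbb Ee^{2\pi iZ}|\le e^{-4\kappa\nu^2}$. Hence
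$$2\pi^2\,\mathbb E|Z|_\circ^2\ge1-\mathbb E\cos2\pi Z\ge1-e^{-4\kappa\nu^2}\ge2\kappa\nu^2.\qquad∎$$

### A.4 Shorter horizons (Proposition 4.4)

Take $d=1$, $v\in\mathbb R$, and
$$\phi=(3\xi,\ 3w+3^{-T}\epsilon b,\ 0),\qquad f=(3\xi,\ 3w+3^{-T}\theta b,\ \theta).$$
Assumptions (A1)–(A3) hold with $M=20$. The parameter $\theta^*=\epsilon$ has error exactly $\epsilon$ at all positive times.

For general $\theta\in\Theta$, the error in $w_t$ is $3^{-T}(\theta-\epsilon)\sum_{s<t}3^{t-1-s}b_s$. For $t\le T$, its size is at most $|\theta-\epsilon|/2$. Therefore $\mathcal L(\theta,T)=\theta^2+\beta(\theta-\epsilon)^2$ for some $\beta\in[0,\frac14]$, and the minimizer is $\beta\epsilon/(1+\beta)\le\epsilon/5$.

At this minimizer, apply Lemma A.2 with $\rho=3^{-T}(\theta-\epsilon)b$, $\delta=\frac45 3^{-T}\epsilon$, $\kappa=\frac12$ and $n=t-1$. ∎

### A.5 NP-hardness (Theorem 4.5)

An assignment of signs to $\{1,\dots,p\}$ *splits* a triple if the triple receives both signs. We use the following result (Guruswami, 2004). There is an absolute $\eta>0$ such that, given $m$ triples, it is NP-hard to distinguish whether some assignment splits all of them or every assignment leaves at least $\eta m$ unsplit.

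**Construction.** Associate with each triple $\{i,j,l\}$ the four linear forms $\theta_i$, $\theta_j$, $\theta_l$ and $\theta_i+\theta_j+\theta_l$. Choose $d$ with $8m\le2^d<16m$. Index the $4m$ forms as $\ell_b$ by distinct strings $b\in\{0,1\}^d$, and set $g(b)=1$ on those strings. On all other strings set $\ell_b=0$ and $g(b)=0$.

With $a=\epsilon/2$, $v\in\mathbb R$ and $\|\theta\|=|\theta|_\infty$, define
$$\phi=\big(3\xi,\ 3w+\tfrac13a^2g(b),\ 0\big),\qquad f=\big(3\xi,\ 3w+v^2,\ \ell_b(\theta)\big).$$
The one-step error at $\theta=0$ is at most $a^2/3$, and $\|A_t\|=3$. Near the data, $f$ is quadratic with derivatives bounded by $4$. So (A1)–(A3) hold with $M=20$.

Put $\rho(b)=\ell_b(\theta)^2-a^2g(b)$. At time $t\ge1$, the error in $v$ is $\ell_{b_{t-1}}(\theta)$, and the error in $w$ is
$$\sum_{s=0}^{t-2}3^{t-2-s}\rho(b_s)-\tfrac13a^2g(b_{t-1})\pmod 1.\tag{5}$$

**All triples can be split.** Let $\theta^*\in\{\pm a\}^p$ split every triple. Then $\rho\equiv0$, so the total error never exceeds $a+a^2/3\le\epsilon$.

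**Many triples are unsplit.** Let $\theta\in\mathbb R^p$ be any vector whose signs leave at least $\eta m$ triples unsplit, counting zero as positive.

If all four forms of a triple have $|\rho|<a^2/2$, then its three coordinates exceed $a/\sqrt2$ in size, while their sum is smaller than $a\sqrt{3/2}$ in size. Such a triple is split. It follows that $\Pr(|\rho|\ge a^2/2)\ge\eta/16$. There are now two cases.

- If $\Pr(|\rho|>\frac12)\ge\eta/32$, then $\ell_b(\theta)^2>\frac12$ with at least that probability. The error in $v$ gives $\mathrm{Err}_t^2\ge\eta/64$.
- Otherwise, apply Lemma A.2 to (5), with $\kappa=\eta/32$, $\delta=\epsilon^2/8$ and $n=t-2$. The unused strings ensure $\Pr(\rho=0)\ge\frac12$.

In both cases $\mathrm{Err}_t(\theta)\ge c\min\{1,\epsilon^23^t\}$ for all $t\ge2$. This proves that the two cases of the theorem are NP-hard to distinguish.

It also shows that the signs of any $\theta$ beating the bound leave fewer than $\eta m$ triples unsplit. That property can be checked in polynomial time, which proves the last assertion. ∎

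### A.6 The long-range learner (Theorem 4.6)

**A polynomial surrogate.** Fix $t\le T_k$ and earlier predictions $z_0=x_0,z_1,\dots,z_{t-1}$. For this construction only, set $z_t=f(z_{t-1},0)$. For $s<u\le t$, define
$$\begin{aligned}
\tilde A_s&=D_xf(z_s,0),& a_s(\theta)&=f(z_s,0)-z_{s+1}+D_\theta f(z_s,0)\theta,\\
\Phi_{u,s}&=\tilde A_{u-1}\cdots\tilde A_{s+1},& F_{s,m}(h,\theta)&=\tfrac1{m!}D^mf(z_s,0)(h,\theta)^{\otimes m}.
\end{aligned}$$
For $j=1,\dots,k$ and $u\le t$, define vector-valued polynomials in $\theta$ recursively by
$$\Pi^j_u(\theta)=\sum_{s<u}\Phi_{u,s}\Big[a_s(\theta)+\sum_{m=2}^jF_{s,m}\big(\bar\Pi_s^{\,j-m+1}(\theta),\theta\big)\Big],\tag{6}$$
where
$$\bar\Pi^{\,i}_s=\begin{cases}\Pi^i_s&\text{if }(\Gamma\epsilon)^ie^{\lambda s}\le1,\\0&\text{otherwise.}\end{cases}$$
Since $m2^{j-m}\le2^{j-1}$, induction shows that $\Pi^j_u$ has degree at most $2^{j-1}$.

Write $[\Pi]$ for the sum of the norms of the coefficients of $\Pi$, viewed as a polynomial in $\theta/\epsilon$. Put $G=(p\epsilon^{-k})^{2^k}$.

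**Lemma A.3.** Suppose $|z_s-x_s|\le3\epsilon$ for all $s<t$, and let $\Delta_u=y_u(\theta^*)-z_u$. Then, for $j\le k$ and $u\le t$,
$$|\Pi^j_u(\theta^*)-\Delta_u|\le\epsilon(\Gamma\epsilon)^je^{\lambda u}\qquad\text{and}\qquad[\Pi^j_u]\le G .$$

*Proof.* Since $\Gamma\epsilon\le1$, both (A3) and Lemma A.1 apply along the predictions. In particular $\|\Phi_{u,s}\|\le2Me^{\lambda(u-s)}$.

For $s<t$ we have $|\Delta_s|\le4\epsilon$. Taylor's theorem gives
$$\Delta_{s+1}=\tilde A_s\Delta_s+a_s(\theta^*)+\sum_{m=2}^jF_{s,m}(\Delta_s,\theta^*)+R_s,\tag{7}$$
where
$$|R_s|\le\frac{M(5\epsilon)^{j+1}}{(j+1)!}\le13M\Gamma^{j-1}\epsilon^{j+1}.$$

Assume the error bound at all levels $i<j$. For $j=1$ there is nothing to assume. In both cases of the definition of $\bar\Pi$, for $s<t$,
$$|\bar\Pi^{\,i}_s(\theta^*)-\Delta_s|\le4\epsilon\min\{1,(\Gamma\epsilon)^ie^{\lambda s}\}.$$
At $\theta=\theta^*$, the arguments of $F_{s,m}$ in (6) and (7) therefore have norm at most $9\epsilon$. By multilinearity, the two sums over $m$ differ by at most
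$$\sum_{m=2}^j\frac{M(9\epsilon)^{m-1}}{(m-1)!}\,4\epsilon(\Gamma\epsilon)^{j-m+1}e^{\lambda s}\le62M\Gamma^{j-1}\epsilon^{j+1}e^{\lambda s}.$$
Here we used $\Gamma\ge9$ and $36(e-1)<62$. Solve (7) from $\Delta_0=0$ and subtract (6). This gives
$$|\Pi^j_u(\theta^*)-\Delta_u|\le150M^2H\,\Gamma^{j-1}\epsilon^{j+1}e^{\lambda u}\le\epsilon(\Gamma\epsilon)^je^{\lambda u}.$$

For the coefficients, note that $[\theta]\le p$ and $[a_s]\le(3M+4)\epsilon+M\epsilon p\le Mp$. Also $[F_{s,m}(\Pi,\theta)]\le M([\Pi]+p)^m/m!$. Let $\beta_j=p+\max_u[\Pi^j_u]$. Then (6) yields
$$\beta_j\le5Q^2pe^{\lambda T_k}\max\{1,\beta_{j-1}^2,\beta_{j-2}^3,\dots,\beta_1^j\}.$$
The prefactor is at most $U=p\epsilon^{-k}$. Since $1+m(2^{j-m+1}-1)\le2^j-1$ for $m\ge2$, induction gives $\beta_j\le U^{2^j-1}\le G$. ∎

**The forecaster.** There are $N\le(p+1)^{2^{k-1}}$ monomials of degree at most $2^{k-1}$ in $\theta/\epsilon$. Let $C_t\in\mathbb R^{D\times N}$ be the coefficient matrix of $\Pi^k_t$. It is computed from $z_0,\dots,z_{t-1}$ alone. A weight vector $W\in\mathbb R^N$ defines the forecaster
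$$z_t=\begin{cases}f(z_{t-1},0)+C_tW,&t\le T_k,\\ f(z_{t-1},0),&t>T_k.\end{cases}$$

Put $d_t=x_t-f(z_{t-1},0)$. Say that a window *fails* if $|C_tW-d_t|>3\epsilon$ for some $t\le T_k$. On every other window, the error is at most $3\epsilon$ up to time $T_k$. At later times, Proposition 4.1 bounds the capped error by
$$24Q^4\epsilon e^{\lambda(t-T_k)}\le24Q^4\epsilon(\Gamma\epsilon)^ke^{\lambda(t+1)}.$$
It therefore suffices to find $W$ with failure probability at most $\delta^2$.

**Learning the weights.** Let $W^*$ list the monomials of $\theta^*/\epsilon$, so that $|W^*|\le\sqrt N$. On a failing window, let $t$ be the first failing step. Lemma A.3 applies at that step, and $(\Gamma\epsilon)^ke^{\lambda t}\le1$. Together with $|y_t(\theta^*)-x_t|\le\epsilon$, it gives $|C_tW^*-d_t|\le2\epsilon$. Define
$$V=C_t^\top\frac{C_tW-d_t}{|C_tW-d_t|}$$
on failing windows, and $V=0$ on the others. Then $|V|\le G$, and on failing windows
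$$\langle V,W-W^*\rangle\ge|C_tW-d_t|-|C_tW^*-d_t|\ge\epsilon .\tag{8}$$

Let $\mu=\delta^2\epsilon/2$. Start from $W=0$ and repeat the following steps.

1. Query the failure probability to accuracy $\delta^2/4$. Stop if the answer is at most $3\delta^2/4$.
2. Query each coordinate of $\mathbb EV/G$ to accuracy $\mu/(2NG)$. This gives $\hat V$ with $|\hat V-\mathbb EV|\le\mu/(2\sqrt N)$.
3. Replace $W$ by $W-\mu\hat V/(8G^2)$.

If the learner stops, the failure probability is at most $\delta^2$. If it does not stop, that probability is at least $\delta^2/2$. As long as $|W-W^*|\le\sqrt N$, (8) then gives $\langle\hat V,W-W^*\rangle\ge\mu/2$. Since $|\hat V|\le2G$, the update lowers $|W-W^*|^2$ by at least $\mu^2/(16G^2)$. The bound $|W-W^*|\le\sqrt N$ is thus preserved, and there are at most $16NG^2/\mu^2$ updates. This gives the stated budget.

By Hoeffding's inequality, all queries can be answered using $O(B^2\log B)$ fresh windows each. Evaluating (6) takes a number of operations polynomial in $H$, $N$ and $(D+p)^k$. ∎

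### A.7 The matching lower bound (Theorem 4.7)

Set
$$q=2^{k-1},\quad d=\lfloor p/q\rfloor,\quad n=\lceil\log_3(2^k/\epsilon)\rceil,\quad a=3^{-n},\quad m=1+(k-2)(n+1).$$
Then $2qa\le\epsilon$. The integer $T_0=2n+m=kn+k-1$ is at most $kT_\epsilon+2k^2$, so $T_0\le t$.

Write $\theta=(\theta_1,\dots,\theta_q)$ with $\theta_j\in\mathbb R^d$, leaving any remaining parameters unused. Use the norm $|\theta|_1$. Fix a predicate $h:\{0,1\}^q\to\{0,1\}$.

**The model.** For each level $l=0,\dots,k-2$, divide $\{1,\dots,q\}$ into consecutive blocks of size $2^l$. For each block $I$ and each pattern $\alpha\in\{0,1\}^I$, the vector $v$ contains an output register $v_{I,\alpha}$. The model updates all coordinates simultaneously, as follows.

- At level $0$, it sets $v_{\{j\},1}$ to $\langle\theta_j,b\rangle$ and $v_{\{j\},0}$ to $\langle\theta_j,\mathbf 1-b\rangle$.
- At level $l\ge1$, the output $v_{I,\alpha}$ is the last of a chain of $n+1$ registers. The first register receives the product of the outputs for the two halves of $(I,\alpha)$. Each later register receives three times its predecessor.
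- With $I',I''$ the two blocks of level $k-2$, it maps $w$ to
$$3w+\sum_{\alpha',\alpha''}h(\alpha',\alpha'')\,v_{I',\alpha'}\,v_{I'',\alpha''}.$$

The number of registers does not depend on $d$, so $D\le p$ for large $p$.

**The systems.** For indices $i_1,\dots,i_q$, let $g(b)=h(b^{i_1},\dots,b^{i_q})$, where $b^i$ is the $i$-th bit of $b$. Define
$$\phi(x)=f(x,0)+(0,\ 3^{-T_0}g(b),\ 0).$$
The family consists of these problems, for all predicates and all indices.

Assumption (A1) holds because $3^{-T_0}\le\epsilon$. On the data $v=0$, so the products have zero derivative and $\|A_s\|=3$, which gives (A2). Near the data, $f$ is quadratic. Its linear part has norm at most $3$, and the number of its product terms depends only on $k$. This gives (A3) with a constant $M_k$.

**Trackability.** Let $\theta_j^*$ be $a$ times the $i_j$-th coordinate vector, so that $|\theta^*|_1=qa\le\epsilon$. Each chain turns a product $a^2$ into $3^na^2=a$.

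By induction on $l$, the output $v_{I,\alpha}$ at time $s$ equals $a$ times the indicator that the bits $(i_j)_{j\in I}$ of $b_{s-1-l(n+1)}$ form the pattern $\alpha$. It is zero when this time index is negative.

At step $s\ge m$, the model therefore adds $a^2g(b_{s-m})$ to $3w$, and at earlier steps it adds nothing. The system adds $a^23^{-m}g(b_s)$ at every step. The factor $3^m$ exactly compensates for the delay. The error in $w$ at time $s$ thus has size
$$a^23^{-m}\sum_{u=\max\{0,s-m\}}^{s-1}3^{s-1-u}g(b_u)\le a^2/2 .$$

There are fewer than $2q$ blocks. For each block and each position in its chains, at most one pattern has a nonzero register. Summing the geometric series along the chains gives $|v|^2\le2q\cdot\frac98a^2$. The total error is at most $2qa\le\epsilon$ at all times.

**Forecasts reveal the junta.** Discarding integer terms, we have
$$w_t-3^tw_0\equiv\sum_{j=0}^{T_0-1}3^{-j-1}g(b_{t-T_0+j})\pmod1 .$$
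This point lies in $I_0$ or $I_1$ according to $g(b_{t-T_0})$, and these intervals are $1/6$ apart. Subtract $3^tw_0$ from a forecast of $w_t$ and choose the nearer interval. By Markov's inequality, this predicts $g(b_{t-T_0})$ with error probability at most
$$144\,\mathrm{Err}_t^2.\tag{9}$$

**Part 1.** Let $h$ be parity. The unknown is then a set $S$ of $q$ indices.

A window is a fixed function of $\xi_0$, $w_0$ and the labels $g_s=g(b_s)$ for $s<H$. Let $\mathbb E_S$ denote expectation for the set $S$. Let $\mathbb E_0$ denote expectation when the labels are replaced by independent fair bits. Expand a query in the labels:
$$\psi=\sum_{U\subseteq\{0,\dots,H-1\}}\psi_U(\xi_0,w_0)\prod_{s\in U}(-1)^{g_s},\qquad\sum_U\mathbb E\psi_U^2\le1 .$$
With $\chi_{S,U}=\prod_{s\in U}\prod_{i\in S}(-1)^{b_s^i}$, we have
$$\mathbb E_S\psi-\mathbb E_0\psi=\sum_{U\ne\emptyset}\mathbb E[\psi_U\chi_{S,U}].$$
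For each nonempty $U$, the functions $\chi_{S,U}$ are orthonormal as $S$ varies. The Cauchy–Schwarz and Bessel inequalities give
$$\sum_S(\mathbb E_S\psi-\mathbb E_0\psi)^2\le2^H.$$
So $\mathbb E_0\psi$ is a valid answer for all but at most $2^HB^2$ sets $S$.

Let the oracle give this answer whenever it is valid, and the exact answer otherwise. By averaging, we may fix the learner's randomness so that it succeeds for at least half of all $S$. For all but at most $2^HB^3$ sets, it receives the same answers and returns the same forecaster.

If that forecaster succeeds for $S$, then by (9) its decoded sign has correlation at least $1/2$ with $\chi_{S,\{t-T_0\}}$. The law of $x_0$ does not depend on $S$, so Bessel's inequality allows at most four such sets. Hence
$$\tfrac12\binom dq\le2^HB^3+4 .$$
Since $q$ and $H$ are fixed, $B\ge p^{q/6}=p^{2^k/12}$ for large $p$.

**Part 2.** Labelled examples $(b_s,g(b_s))$ and random digits of $w_0$ determine the ternary digits of an orbit. Producing $L$ states to $L$ digits each requires at most $2L$ examples and polynomial time. We can therefore simulate everything that an algorithm reads in time $B$, whether it uses independent windows or one long orbit.

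To predict $g$ at a fresh uniform string, insert the string as $b_{t-T_0}$ in an otherwise random initial state and decode the forecast. By (9), the error is at most $144\delta^2$. If the predicate is unknown, try each of the constantly many predicates and select a hypothesis on held-out examples. ∎

### A.8 Lyapunov exponents (Proposition 4.10)

The top exponent is the limit of $m^{-1}\mathbb E\log\|D\phi^m\|$. By monotone convergence, there are $m$ and $a>0$ such that the function
$$\psi=m^{-1}\log(\|D\phi^m\|+a)$$
has mean below $\lambda$. It is bounded on the support.

For small $\epsilon$, the matrices $A_i$ are uniformly bounded and $\|A_{i+m-1}\cdots A_i\|\le e^{m\psi(x_i)}$. Cut $[s,t)$ into blocks of length $m$ and two shorter end pieces, and average over the $m$ possible offsets. This gives
$$\log\|A_{t-1}\cdots A_s\|\le\sum_{i=s}^{t-1}\psi(x_i)+O(1)\le\lambda(t-s)+2\max_{u\le H}\Big|\sum_{i<u}\big(\psi(x_i)-\mathbb E\psi\big)\Big|+O(1).$$
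By Birkhoff's theorem, the maximum is $o(H)$ almost surely, and hence in probability. Outside a set of probability $o(1)$, (A2) therefore holds with a deterministic $M=e^{o(H)}=\epsilon^{-o(1)}$. ∎
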